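# The Minimax Price of Operator Discrepancy in Low-Rank Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation when the Q functions are matrices of rank $d$ and the behavior policy does not cover the target policy. Xi, Yu and Chen bounded the infinite-sample error by $O(H^2\sqrt d\,\lambda)$, where $H$ is the horizon and $\lambda$ is their normalized operator discrepancy, and asked whether this is optimal. We determine the minimax error up to absolute constants. It depends on one more parameter, a level $\alpha\in[0,1/2]$ such that the target occupancy dominates $\alpha$ times the uniform distribution, up to a spectral error $\lambda$. The error is of order

$$\min\Big\{H,\ \ H^2\sqrt d\,\lambda,\ \ H^{3/2}\sqrt{d/\alpha}\;\lambda,\ \ H^2d^{3/2}\lambda^2/\alpha\Big\}.$$

Thus the known bound is tight for arbitrary targets. For well-spread targets, the per-step discrepancies add in quadrature, although the errors they cause are biases and the data are noiseless. The lower bound is an explicit pair of MDPs. The upper bound is attained by a convex method that minimizes the nuclear norm of the advantage function, whereas max norm minimization can lose a factor of $H$. We also prove that the same rate is minimax for discounted infinite-horizon MDPs.

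## 1 Introduction

Offline reinforcement learning (RL) has to assess a target policy from data that a different policy produced. Most guarantees require the data to contain every state-action pair that the target visits. When this fails, the value is in general not identified, and the error that remains with unlimited data depends on what structure links the unseen pairs to the seen ones.

One such structure is low rank of the Q function, viewed as a matrix indexed by states and actions. The works [2, 3, 4, 5] exploit it when the learner either chooses the entries to sample or sees every entry with positive probability. Xi, Yu and Chen [1] allow an arbitrary support. They measure distribution shift by an *operator discrepancy*, and they show that Q iteration combined with max norm minimization has error at most $2H\sqrt d\sum_t\lambda_t$, where $\lambda_t$ is the normalized discrepancy at step $t$. They close with two questions: whether matching lower bounds hold, and whether the results extend to an infinite horizon. We know of no later work that settles either one.

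In this paper, we answer both questions for the infinite-sample error. The bound of [1] is optimal if nothing beyond the discrepancy is assumed. However, it can be tight at small $\lambda$ only if the target gives very little mass to part of the state-action space. Once the target occupancy is spread out, $\sum_t\lambda_t$ can be replaced by $(\sum_t\lambda_t^2)^{1/2}$, and also by $d\sum_t\lambda_t^2$. We give one algorithm that attains all three bounds, and one family of examples showing that their minimum is the minimax rate. With sparse randomized policies like those in [1], the number of logged actions per state that suffices drops from quadratic to linear in $H$.

The difficulty is that extrapolation errors are biases and need not cancel over time. Our starting point is that a large bias requires a large hidden perturbation, because the discrepancy lets only a fraction $\sqrt d\,\lambda$ of the perturbation's root mean square appear as bias. A spread-out target experiences this perturbation as variance in its value process, and the total variance of an episode is $O(H^2)$. Hence the perturbation cannot be large at most steps. The advantage function is the part of the Q matrix that this variance controls, so it is the part we regularize.

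Several of our tools come from earlier work. Spectral bounds for completion from a fixed pattern appear in [6, 7, 8]. Foucart et al. [9] obtain a root mean square error of order $d\lambda$ for rank-one weights, and they prove lower bounds for noisy weighted Frobenius error. Wang et al. [10] balance weights in operator norm and, following [11], combine the max and nuclear norms. We use their Hadamard product inequality. Bounding a bias by an imbalance times a regression error is the principle of residual balancing [12]. Our one-step quadratic upper bound combines these ideas. The total variance argument is due to [13, 14], and a version with Bellman residuals appears in [15]. In [14, 15] it controls sampling noise, whereas here it controls a failure of identification.

## 2 Problem Setup

### 2.1 MDP with Low-Rank Structure

We use the model of [1, 3]. There are $S$ states, $A$ actions, a horizon $H$, rewards $r_t\in[0,1]^{S\times A}$, transition kernels $P_t$ and a known initial distribution $\mu_1$. The goal is to estimate the expected total reward $J$ of a known target policy $\pi^\theta$.

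**Assumption.** Let $d'=\lfloor d/2\rfloor$. For every $t$, we have $\operatorname{rank}r_t\le d'$, and either

$$P_t(s'|s,a)=\sum_{i\le d'}u_{t,i}(s',s)\,w_{t,i}(a)\qquad\text{or}\qquad P_t(s'|s,a)=\sum_{i\le d'}u_{t,i}(s)\,w_{t,i}(s',a).$$

In both cases the matrix $(P_tf)(s,a)=\sum_{s'}P_t(s'|s,a)f(s')$ has rank at most $d'$ for every $f\in\mathbb R^S$.

### 2.2 Offline Dataset

The data are $K$ independent trajectories $(s_t^k,a_t^k,r_t^k)_{t\le H}$ of a behavior policy $\pi^\beta$, with noiseless rewards. Let $\rho_t$ and $q_t$ be the state-action occupancy measures of $\pi^\beta$ and $\pi^\theta$ at step $t$. Let $\mu_t$ be the state marginal of $q_t$, and let $\Omega_t=\operatorname{supp}\rho_t$. In the infinite-sample setting $K=\infty$, the estimator sees $r_t(s,a)$ and $P_t(\cdot|s,a)$ exactly for $(s,a)\in\Omega_t$, and sees nothing at the other pairs.

### 2.3 Notation and Operator Discrepancy

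We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, nuclear, Frobenius and entrywise norms, and $\circ$ for the entrywise product. The max norm $\|M\|_{\max}$ is the least $R$ such that $M(s,a)=R\langle x_s,y_a\rangle$ for some vectors of length at most one. We use the normalized norms

$$|M|_*=\|M\|_*/\sqrt{SA},\qquad |M|_F=\|M\|_F/\sqrt{SA}.$$

The following inequalities are standard [16, 17]:

$$|M|_*\le\sqrt{\operatorname{rank}M}\,|M|_F,\qquad \max\{|M|_*,\|M\|_\infty\}\le\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty.\tag{1}$$

The symbol $\lesssim$ hides only absolute constants. The operator discrepancy of [1] is

$$\operatorname{Dis}(\rho,q)=\min\{\|g-q\|_{\rm op}: g\text{ is a distribution with }\operatorname{supp}g\subseteq\operatorname{supp}\rho\}.$$

**Definition 1 (Admissible pair).** Let $\lambda\ge0$ and $\alpha\in[0,1]$. The pair $(\rho,q)$ is *$(\lambda,\alpha)$-admissible* if

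1. $\sqrt{SA}\,\operatorname{Dis}(\rho,q)\le\lambda$, and
2. $\sqrt{SA}\,\|h-q\|_{\rm op}\le\lambda$ for some matrix $h$ whose entries are all at least $\alpha/(SA)$.

For $\alpha=0$ the second condition always holds, which recovers the setting of [1]. We then read any term with $\alpha$ in the denominator as $+\infty$. The second condition does not involve the behavior policy, so it is not a coverage assumption. It holds if $q\ge\alpha/(SA)$ entrywise. It can also hold for very sparse $q$, as Section 4.3 shows.

## 3 Algorithm

We keep the backward iteration of [1] and change its matrix estimation step. For an $S\times A$ matrix $M$, define its value vector and advantage matrix by

$$\operatorname{Val}_t(M)(s)=\sum_a\pi_t^\theta(a|s)M(s,a),\qquad \operatorname{Adv}_t(M)=M-\operatorname{Val}_t(M)\mathbf 1^\top.$$

Let $L_t=H-t+1$ and $\mathcal K(L)=\{M\in[0,L]^{S\times A}:\|M\|_{\max}\le\sqrt d\,L\}$.

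**Algorithm 1 (Advantage completion).**

1. Set $\widehat V_{H+1}=0$.
2. For $t=H,\dots,1$:
   - *Q iteration.* Compute the entries of $Y_t=r_t+P_t\widehat V_{t+1}$ on $\Omega_t$.
   - *Matrix estimation.* Choose any
   $$\widehat Q_t\in\operatorname{argmin}\big\{\|\operatorname{Adv}_t(M)\|_*:\ M\in\mathcal K(L_t),\ M=Y_t\text{ on }\Omega_t\big\},\tag{2}$$
   and set $\widehat V_t=\operatorname{Val}_t(\widehat Q_t)$.
3. Output $\widehat J=\mathbb E_{\mu_1}\widehat V_1$.

The matrix $Y_t$ has rank at most $d$ and entries in $[0,L_t]$, so it is feasible by (1). Problem (2) is a semidefinite program, and it uses neither $\lambda$ nor $\alpha$.

## 4 Analysis

Our results are stated in terms of the rate

$$\mathcal R(H,d,\lambda,\alpha)=\min\Big\{H,\ \ H^2\sqrt d\,\lambda,\ \ H^{3/2}\sqrt{d/\alpha}\;\lambda,\ \ H^2d^{3/2}\lambda^2/\alpha\Big\}.\tag{3}$$

### 4.1 Infinite-sample setting

We begin with the upper bound. Its proof, in Appendix A.1, bounds the error of each step by the size of the advantage matrix. It then bounds the advantage by a conditional variance, and sums the variances.

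**Theorem 1 (Upper bound).** *Suppose $(\rho_t,q_t)$ is $(\lambda_t,\alpha_t)$-admissible for each $t$. Let $\Lambda_1=\sum_t\lambda_t$ and $\Lambda_2=(\sum_t\lambda_t^2/\alpha_t)^{1/2}$. Algorithm 1 satisfies*

$$|\widehat J-J|\lesssim H\min\big\{1,\ \sqrt d\,\Lambda_1,\ \sqrt d\,\Lambda_2,\ d^{3/2}\Lambda_2^2\big\}.\tag{4}$$

*If $\lambda_t=\lambda$ and $\alpha_t=\alpha$ for all $t$, the right side equals $\mathcal R(H,d,\lambda,\alpha)$.*

The term with $\Lambda_1$ is the bound of [1, Theorem 1]. Our main result is that no estimator does better than (3). The proof, in Appendix A.2, builds a low-rank matrix with positive row means whose zero set is spectrally close to uniform. The behavior policy plays only on this zero set, while the matrix slowly biases a bit stored in the state.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $H\ge1$, $d\ge8$, $\lambda>0$ and $\alpha\in[0,1/2]$, there are two time-homogeneous MDPs satisfying the Assumption, with the same spaces, initial distribution and stationary policies $\pi^\beta,\pi^\theta$, such that:*

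1. *in both MDPs and at every step, $\sqrt{SA}\operatorname{Dis}(\rho_t,q_t)\le\lambda$ and $q_t\ge\alpha/(SA)$ entrywise;*
2. *the two MDPs have the same $\rho_t$, and the same rewards and transitions on $\Omega_t$;*
3. *their target values differ by at least $2c\,\mathcal R(H,d,\lambda,\alpha)$.*

*Hence, for every $K\le\infty$, every estimator errs by at least $c\,\mathcal R(H,d,\lambda,\alpha)$ with probability at least $1/2$ on one of the two MDPs.*

Theorems 1 and 2 identify (3) as the minimax error, where the worst case is over all finite MDPs and policy pairs that are $(\lambda,\alpha)$-admissible at every step. The regimes are as follows.

| Minimax error | When $\alpha\le 1/H$ | When $\alpha\ge 1/H$ |
|---|---|---|
| $H^2d^{3/2}\lambda^2/\alpha$ | $\lambda\le\alpha/d$ | $\lambda\le\sqrt{\alpha/H}/d$ |
| $H^2\sqrt d\,\lambda$ | $\alpha/d\le\lambda\le1/(H\sqrt d)$ | — |
| $H^{3/2}\sqrt{d/\alpha}\,\lambda$ | — | $\sqrt{\alpha/H}/d\le\lambda\le\sqrt{\alpha/(dH)}$ |
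| $H$ | larger $\lambda$ | larger $\lambda$ |

One may ask whether a finer analysis of the algorithm in [1] would give the same rate. That algorithm replaces (2) by

$$\widehat Q_t\in\operatorname{argmin}\{\|M\|_{\max}:\ \|M\|_\infty\le L_t,\ M=Y_t\text{ on }\Omega_t\}.\tag{5}$$

It would not. In Appendix A.3 we show that a vanishing fraction of the rows and columns can dictate the whole solution of (5).

**Theorem 3 (Max norm minimization is suboptimal).** *For all $H\ge1$ and $\lambda\in(0,1]$, there is an instance with $d=8$ that is $(\lambda,1)$-admissible at every step, on which every choice of minimizers in (5) gives*

$$|\widehat J-J|\ge\tfrac1{25}\min\{H,\ H^2\lambda\}.$$

At $\lambda=1/H$ this error is a constant fraction of the range of $J$. On the same instance, Algorithm 1 has error $O(1)$.

### 4.2 Finite-sample setting

The rate (3) is already reached with a number of trajectories linear in $S+A$. Define

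$$\widehat{\mathcal L}_t(M)=\frac1K\sum_{k\le K}\big(M(s_t^k,a_t^k)-r_t^k-\widehat V_{t+1}(s_{t+1}^k)\big)^2,\qquad \xi=C_0H^2\sqrt{\frac{d(S+A)+\log(2H/\delta)}{K}},$$

where $C_0$ is a large absolute constant. We replace the equality constraint in (2) by

$$\widehat{\mathcal L}_t(M)\le\min_{M'\in\mathcal K(L_t)}\widehat{\mathcal L}_t(M')+2\xi.\tag{6}$$

Appendix A.4 adds a uniform convergence argument to the proof of Theorem 1 and obtains the following.

**Theorem 4 (Finite samples).** *Suppose that each $(\rho_t,q_t)$ is $(\lambda,\alpha)$-admissible, and that $\sqrt{SA}\,\|g_t-q_t\|_{\rm op}\le\lambda$ for some distribution $g_t\le\Gamma\rho_t$. With probability at least $1-\delta$, Algorithm 1 with constraint (6) satisfies*

$$|\widehat J-J|\lesssim\mathcal R(H,d,\lambda,\alpha)+H^2\sqrt\Gamma\Big(\frac{d(S+A)+\log(2H/\delta)}{K}\Big)^{1/4}.$$

The instances of Theorem 2 satisfy this hypothesis with $\Gamma=3/2$, so the first term is optimal. We do not claim that the second term is.

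The finite-sample bound in [1, Theorem 2] uses $\|\rho_t-q_t\|_{\rm op}$ in place of $\operatorname{Dis}$. A bound in that quantity needs no matrix completion. By Hölder's and Hoeffding's inequalities, the average logged return is within

$$\sqrt{dSA}\sum_t\|\rho_t-q_t\|_{\rm op}+H\sqrt{\log(2/\delta)/(2K)}$$

of $J$ with probability at least $1-\delta$. This is why we work with the support-based discrepancy throughout.

### 4.3 Examples

#### 4.3.1 Sparse Policies with Disjoint Supports

Let $S=A$. At each step, let each policy choose uniformly among the neighbors of the current state in an $m$-regular bipartite graph whose second singular value is at most $3\sqrt m$. The graphs of the two policies may have no edge in common. Suppose that the behavior policy reaches every state at every step, and that $1/(2S)\le\mu_t(s)\le2/S$ for all $s,t$. This is an expander version of the example in [1, Section 4.3.1], and it does not require uniform transitions. The next bound is proved in Appendix A.5.

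**Corollary 1.** *In this setting, Algorithm 1 satisfies*

$$|\widehat J-J|\lesssim H\min\big\{\sqrt{dH/m},\ d^{3/2}H/m\big\}.$$

An error of $\varepsilon H$ is therefore achieved with $m$ of order $H\min\{d/\varepsilon^2,\ d^{3/2}/\varepsilon\}$. The bound of [1] needs $m$ of order $H^2d/\varepsilon^2$.

#### 4.3.2 Contextual Bandits

For $H=1$, the minimax error is of order $\min\{1,\sqrt d\,\lambda,d^{3/2}\lambda^2/\alpha\}$. The linear bound of [1, Corollary 3] is thus sharp for $\alpha/d\le\lambda\le1/\sqrt d$. Below this range, the error is quadratic in the discrepancy.

## 5 Infinite-Horizon Evaluation

Now let the MDP and both policies be stationary, and let $J=\mathbb E\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t)$ under the target policy. Put

$$H=\frac1{1-\gamma},\qquad q=(1-\gamma)\sum_t\gamma^{t-1}q_t,\qquad \rho=(1-\gamma)\sum_t\gamma^{t-1}\rho_t.$$

The estimator sees $r$ and $P$ on $\Omega=\operatorname{supp}\rho$. The Bellman equation is linear, so we can impose it as a constraint and solve a single semidefinite program:

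$$\widehat Q\in\operatorname{argmin}\big\{\|\operatorname{Adv}(M)\|_*:\ M\in\mathcal K(H),\ M=r+\gamma P\operatorname{Val}(M)\text{ on }\Omega\big\}.\tag{7}$$

We output $\widehat J=\mathbb E_{\mu_1}\operatorname{Val}(\widehat Q)$. The following result is proved in Appendix A.8.

**Theorem 5 (Discounted MDPs).** *If $(\rho,q)$ is $(\lambda,\alpha)$-admissible, then $|\widehat J-J|\lesssim\mathcal R(H,d,\lambda,\alpha)$. Conversely, for all $\gamma\in(0,1)$, $d\ge8$, $\lambda>0$ and $\alpha\in[0,1/2]$, the conclusions of Theorem 2 hold for the discounted value and the pair $(\rho,q)$.*

Only the discounted occupancies have to be admissible here. For example, the process may start from a single state.

## 6 Conclusion

We determined, up to absolute constants, how much of a policy's value is left unidentified by a given operator discrepancy, for both finite and discounted horizons. The bound of [1] is optimal for arbitrary targets. For spread-out targets it improves in both the horizon and the discrepancy, and the improvement requires a change of algorithm. The optimal dependence on $K$ in Theorem 4 and the minimax error for a fixed pair of policies are not settled by our results.

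## Appendix A: Proofs

We repeatedly use the fact that $x\lesssim\sqrt{ux}+v$ implies $x\lesssim u+v$ for nonnegative numbers.

### A.1 Proof of Theorem 1

We first state two lemmas about a single step, dropping the index $t$. Let $(\rho,q)$ be $(\lambda,\alpha)$-admissible, with $q(s,a)=\mu(s)\pi^\theta(a|s)$. Let $g$ be any distribution supported in $\operatorname{supp}\rho$ with $\sqrt{SA}\|g-q\|_{\rm op}\le\lambda$, and put

$$\kappa=H\lambda^2/\alpha.$$

The first lemma bounds the error of a completion. It is proved in Appendix A.6.

**Lemma 1.** *Let $M,Y\in\mathcal K(H)$ with $\operatorname{rank}Y\le d$. Put $E=M-Y$ and $\epsilon=\mathbb E_\mu|\operatorname{Val}(E)|$. Suppose that $\zeta,\tau\ge0$ satisfy*

$$\langle g,E\circ E\rangle\le\zeta^2,\qquad |\operatorname{Adv}(M)|_*\le|\operatorname{Adv}(Y)|_*+\tau.$$

*Then:*

- *(a) $\epsilon\le2H\sqrt d\,\lambda+\zeta$;*
- *(b) $\epsilon\lesssim\sqrt d\,\lambda\,|\operatorname{Adv}(Y)|_F+\kappa+\zeta+\lambda\tau$;*
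- *(c) $\epsilon\lesssim d^{3/2}\kappa+\zeta+\lambda\tau$.*

The second lemma bounds the advantage over all pairs by a variance under the target. It is proved in Appendix A.7.

**Lemma 2.** *For $f\in[-H,H]^S$, let $\bar f=\operatorname{Val}(Pf)$ and $\sigma^2(f)=\mathbb E\,(f(s')-\bar f(s))^2$, where $(s,a)\sim q$ and $s'\sim P(\cdot|s,a)$. Then*

$$\sqrt d\,\lambda\,|\operatorname{Adv}(Pf)|_F\le\sqrt{d\lambda^2/\alpha}\;\sigma(f)+3d\kappa.$$

We prove a slightly more general statement, which also serves Theorem 4. Let $E_t=\widehat Q_t-Y_t$, and suppose that for every $t$,

$$\widehat Q_t\in\mathcal K(L_t),\qquad \|\operatorname{Adv}_t(\widehat Q_t)\|_*\le\|\operatorname{Adv}_t(Y_t)\|_*,\qquad \langle g_t,E_t\circ E_t\rangle\le\zeta^2.\tag{8}$$

We show that (4) then holds with $H\zeta$ added to its right side. Algorithm 1 satisfies (8) with $\zeta=0$.

Let $e_t=\operatorname{Val}_t(E_t)$, $\epsilon_t=\mathbb E_{\mu_t}|e_t|$, $\mathcal E=\sum_t\epsilon_t$ and $\bar V_t=\operatorname{Val}_t(P_t\widehat V_{t+1})$. Then

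$$\widehat V_t=\operatorname{Val}_t(r_t)+\bar V_t+e_t,\qquad \mathbb E_{\mu_t}\bar V_t=\mathbb E_{\mu_{t+1}}\widehat V_{t+1}.\tag{9}$$

Telescoping gives $\widehat J-J=\sum_t\mathbb E_{\mu_t}e_t$, which is the decomposition used in [1]. Both $J$ and $\widehat J$ lie in $[0,H]$, so $|\widehat J-J|\le\min\{H,\mathcal E\}$. Summing parts (a) and (c) of Lemma 1 with $\tau=0$ gives the second and fourth terms of (4).

For the third term, let $\sigma_t^2$ be the variance in Lemma 2 at step $t$ with $f=\widehat V_{t+1}$. It equals $\mathbb E_{\mu_{t+1}}\widehat V_{t+1}^2-\mathbb E_{\mu_t}\bar V_t^2$. We have $\widehat V_{H+1}=0$, and both $\widehat V_t$ and $\bar V_t$ take values in $[0,H]$. Hence (9) gives

$$\sum_t\sigma_t^2\le\sum_t\mathbb E_{\mu_t}\big(\widehat V_t^2-\bar V_t^2\big)\le2H\sum_t(1+\epsilon_t)=2H^2+2H\mathcal E.$$

Since $|\operatorname{Adv}_t(r_t)|_F\le1$ and $\alpha_t\le1$, Lemma 1(b) and Lemma 2 give

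$$\epsilon_t\lesssim\sqrt{d\lambda_t^2/\alpha_t}\,(1+\sigma_t)+dH\lambda_t^2/\alpha_t+\zeta.$$

Summing and applying the Cauchy–Schwarz inequality, we get

$$\mathcal E\lesssim\sqrt d\,\Lambda_2\big(H+\sqrt{H\mathcal E}\big)+Hd\Lambda_2^2+H\zeta.$$

Therefore $\mathcal E\lesssim H\sqrt d\,\Lambda_2+Hd\Lambda_2^2+H\zeta$. If $\sqrt d\,\Lambda_2\le1$, the middle term is at most the first. Otherwise $|\widehat J-J|\le H\le H\sqrt d\,\Lambda_2$. ∎

### A.2 Proof of Theorem 2

For $p\in(0,1]$, we have $1-(1-p)^t\ge\frac12\min\{1,pt\}\ge\frac{t}{2H}\min\{1,pH\}$ whenever $t\le H$. Hence

$$G(p):=\sum_{t=1}^H\big(1-(1-p)^t\big)\ge\tfrac14\min\{H,\ pH^2\}.\tag{10}$$

**Step 1: the hidden matrix.** Let $k$ be the largest power of two with $4k\le d$, so that $k\ge2$ and $d<8k$. With $\mathsf H_{k/2}$ the Sylvester–Hadamard matrix, put

$$T=\mathsf H_{k/2}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\tag{11}$$

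This is a $k\times k$ sign matrix with $\|T\|_{\rm op}=\sqrt{2k}$. In every row, the entries in columns $2j-1$ and $2j$ sum to zero.

Let $\ell$ be a power of two with $\sqrt k\le\ell\le k$, and let $b=\ell/k$. Form $U$ from $T$ by overwriting its $k/\ell$ diagonal blocks of size $\ell\times\ell$ with ones. Since $\ell$ is even, every row of $U$ has mean $b$. Also $\|U-T\|_{\rm op}\le2\ell$, so

$$\|U\otimes T\|_{\rm op}\le(\sqrt{2k}+2\ell)\sqrt{2k}\le5\ell\sqrt k.\tag{12}$$

Define a matrix with rows $(i,j)\in[k]^2$ and columns $(x,y)\in[k]^2$ by

$$F\big((i,j),(x,y)\big)=\tfrac12\,(U_{ix}+T_{jy})\in\{-1,0,1\}.$$

Every row of $F$ has mean $b/2$. The indicator of its zero set is $(1-U_{ix}T_{jy})/2$. The rows of $T$ sum to zero, so each row of $F$ has exactly $k^2/2$ zeros.

**Step 2: the two MDPs.** Let $p\le1/H$ be such that $1/p$ is an integer that is at least $2$. Let $N=\max\{2,\lceil2\alpha/p\rceil\}$. Since $\alpha\le1/2$,

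$$2\alpha\le Np\le\min\big\{1,\ 3\max\{\alpha,p\}\big\}.\tag{13}$$

Let $\nu$ be the distribution on $[N]$ with $\nu(1)=p$ and equal mass on the other points. By (13), $\nu\ge p$ everywhere.

The states are $s=(z,n,i,j)\in\{0,1\}\times[N]\times[k]^2$, and the actions are $a=(x,y)\in[k]^2$. Thus $SA=2Nk^4$. The rewards of the two MDPs are

$$r^\pm(s,a)=\begin{cases}z,&n\ne1,\\ \frac12\big(1\pm F((i,j),(x,y))\big),&n=1.\end{cases}$$

The next state has independent coordinates: $z'$ is Bernoulli with mean $r^\pm(s,a)$, $n'\sim\nu$, and $(i',j')$ is uniform. The initial state has the same form with $z$ uniform.

Every row of $r^\pm$ is a function of $x$ plus a function of $y$, so $\operatorname{rank}r^\pm\le2k-1$. Consequently

$$P^\pm(s'|s,a)=\nu(n')\,k^{-2}\big[(1-z')+(2z'-1)\,r^\pm(s,a)\big]$$

is a sum of at most $2k\le d'$ products $u(s')v(s)w(a)$. Both forms of the Assumption hold.

The target policy is uniform. The behavior policy is uniform when $n\ne1$. When $n=1$, it is uniform on the zeros of row $(i,j)$ of $F$, that is,

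$$\pi^\beta(x,y\,|\,s)=(1-U_{ix}T_{jy})/k^2.$$

The two MDPs agree wherever $\pi^\beta>0$, which proves claim 2. Under $\pi^\beta$ the bit $z_t$ remains uniform, so every state is reached at every step.

**Step 3: values and admissibility.** Under the target policy, $m_t=\Pr(z_t=1)-\frac12$ satisfies $m_1=0$ and $m_{t+1}=(1-p)m_t\pm pb/4$. Thus

$$m_{t+1}=\pm\tfrac b4\big(1-(1-p)^t\big).$$

The expected reward at step $t$ is $\Pr(z_{t+1}=1)$. By (10),

$$J^+-J^-=\tfrac b2\,G(p)\ge\tfrac18\,bpH^2.\tag{14}$$

Since $|m_t|\le1/4$, we have $q_t\ge p/(4k^4)=Np/(2SA)\ge\alpha/(SA)$.

Let $g_t(s,a)=\mu_t(s)\pi^\beta(a|s)$, and note that $g_t\le\frac32\rho_t$. The matrix $g_t-q_t$ vanishes on the rows with $n\ne1$. On the rows with $n=1$ and a given $z$, it equals $-\Pr(z_t=z)\,p\,k^{-4}\,U\otimes T$. Write $\phi(p)=\max\{p,\sqrt{\alpha p}\}$. By (12), (13) and $d<8k$,

$$\sqrt{SA}\,\|g_t-q_t\|_{\rm op}\le\sqrt{2N}\,k^2\cdot pk^{-4}\cdot5\ell\sqrt k=5b\sqrt{\frac{2Np^2}{k}}\le\frac{35\,b\,\phi(p)}{\sqrt d}.\tag{15}$$

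**Step 4: the choice of $p$ and $b$.** Let $\lambda'=\lambda/140$ and

$$p_0=\min\Big\{\frac1H,\ d\lambda',\ \frac{(d\lambda')^2}{\alpha}\Big\},\qquad b_0=\min\Big\{1,\ \frac{\sqrt d\,\lambda'}{\phi(p_0)}\Big\}.$$

Then $\phi(p_0)\le d\lambda'$, so $b_0\ge1/\sqrt d$. Take $1/p=\max\{2,\lceil1/p_0\rceil\}$, which gives $p\in[p_0/2,p_0]$.

The available values of $b$ are consecutive powers of two. The largest is $1$, and the smallest is at most $\sqrt{2/k}\le4/\sqrt d$. We can therefore choose $b\in[b_0,4b_0]$. The right side of (15) is then at most $140\lambda'=\lambda$, which completes the proof of claim 1.

By (14), $J^+-J^-\ge H^2b_0p_0/16$. There are two cases.

- If $p_0=1/H$, then $H^2b_0p_0$ equals the minimum of the first three terms of $\mathcal R(H,d,\lambda',\alpha)$.
- Otherwise $H^2b_0p_0\ge H^2p_0/\sqrt d$, which equals the minimum of its second and fourth terms.

In both cases $H^2b_0p_0\ge\mathcal R(H,d,\lambda,\alpha)/140^2$. This proves claim 3.

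Finally, any estimator has the same law under the two MDPs. The events $|\widehat J-J^+|<c\mathcal R$ and $|\widehat J-J^-|<c\mathcal R$ are disjoint, so one of them has probability at most $1/2$. ∎

### A.3 Proof of Theorem 3

Let $k$ be the smallest power of two with $k\ge4/\lambda^2$, and let $\omega=1/\sqrt k>\lambda/3$. Take $T$ as in (11), and let $B=(\mathbf 1\mathbf 1^\top+T)/2$. Each row of this zero-one matrix has $k/2$ ones, and $\omega\|B\|_{\max}\le1$ by (1). Let $N$ be a large integer.

**The instance.** The states are the *main* states $(i,n)\in[k]\times[N]$, the *auxiliary* states $\tilde s_1,\dots,\tilde s_k$, and a state $\star$. The actions are the main actions $(j,n')\in[k]\times[N]$, the auxiliary actions $\tilde a_1,\dots,\tilde a_k$, and two actions $\star$ and $\diamond$.

Action $\diamond$ gives reward $0$ and leads to a uniform auxiliary state. For every other action, the reward $r(s,a)$ is $0$ if both $s$ and $a$ are main, $\omega$ if both are auxiliary, and $1$ otherwise. The next state is then $\star$ with probability $r(s,a)$, and a uniform main state otherwise. Rewards and transitions depend on the action only through its four types, so the Assumption holds with $d=8$.

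The target plays $\star$ at state $\star$, and a uniform main action elsewhere. The behavior policy is uniform over the following actions:

- at $(i,n)$, the action $\tilde a_i$ and all $(j,n')$ with $B_{ij}=0$;
- at $\tilde s_j$, all $(j,n')$ with $n'\in[N]$ and all $\tilde a_i$ with $B_{ij}=1$;
- at $\star$, the actions $\star$ and $\diamond$.

With $\eta=1/(SA)$, the initial distribution spreads mass $1-\eta$ uniformly over the main states and mass $\eta$ uniformly over the others. By induction, the behavior policy reaches every state at every step.

**Admissibility.** Let $u$ be uniform on the main pairs, $g$ uniform on the main pairs with $B_{ij}=0$, and $h$ uniform on all pairs. We have $q_t\ge(1-\eta)u$, and therefore

$$\|q_t-u\|_{\rm op}\le2\eta,\qquad \|g-u\|_{\rm op}=\frac{\sqrt{2/k}}{kN},\qquad \|h-u\|_F^2=\frac1{(kN)^2}-\frac1{SA}.$$

As $N\to\infty$, we have $SA/(kN)^2\to1$. Since $\sqrt{2/k}<\lambda$, every step is $(\lambda,1)$-admissible for large $N$.

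**The minimizers.** We show by backward induction that $\widehat V_t(\star)=L_t$ and that $\widehat V_t$ equals a constant $v_t\in[0,L_t]$ on the main states, where

$$v_{H+1}=0,\qquad v_t=v_{t+1}+\tfrac\omega2\,(L_t-v_{t+1}).\tag{16}$$

Write $L=L_t$ and $v=v_{t+1}$. The induction hypothesis gives $Y_t=rL+(1-r)v$ outside column $\diamond$, and we have $|Y_t(\star,\diamond)|\le L$. The entry $Y_t(\star,\star)=L$ is observed, so $\widehat V_t(\star)=L$.

We first exhibit a feasible matrix of max norm at most $L$. The matrix $v\mathbf 1\mathbf 1^\top+\omega(L-v)B$ has max norm at most $L$. After padding with orthogonal coordinates, its entries can be written as $L\langle x_i,y_j\rangle$ with unit vectors. Assign $x_i$ to the states $(i,n)$ and to the action $\tilde a_i$. Assign $y_j$ to the actions $(j,n')$ and to the state $\tilde s_j$. Assign one unit vector $o$ to the state $\star$ and to the action $\star$, and assign $Y_t(\star,\diamond)\,o/L$ to $\diamond$. Then $L$ times the inner products matches every observed entry.

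It follows that every minimizer $\widehat Q_t$ is $L$ times a matrix of inner products of vectors of length at most one. An entry equal to $L$ forces its two vectors to coincide. So state $(i,n)$ has the same vector as action $\tilde a_i$, and action $(j,n')$ has the same vector as state $\tilde s_j$. When $B_{ij}=1$, this gives

$$\widehat Q_t\big((i,n),(j,n')\big)=\widehat Q_t(\tilde s_j,\tilde a_i)=v+\omega(L-v).$$

When $B_{ij}=0$, the entry on the left is observed and equals $v$. Averaging over the main actions proves (16).

Solving (16) and applying (10), we find $v_1=G(\omega/2)\ge\frac1{24}\min\{H,H^2\lambda\}$. The true value of every main state is $0$. Hence $\widehat J-J\ge(1-\eta)v_1-2\eta H$, which gives the claim for large $N$. ∎

### A.4 Proof of Theorem 4

Fix $t$, and consider the residuals $M(s_t,a_t)-r_t(s_t,a_t)-V(s_{t+1})$ for $M\in\mathcal K(L_t)$ and $V\in[0,L_t-1]^S$. They lie in $[-H,H]$.

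By Grothendieck's inequality, the unit ball of the max norm lies in twice the convex hull of the rank-one sign matrices [16], of which there are at most $2^{S+A}$. The cube containing $V$ has at most $2^S$ vertices. By Massart's finite class lemma, the residuals therefore have Rademacher complexity $O(H\sqrt{d(S+A)/K})$.

Squaring is $2H$-Lipschitz on $[-H,H]$. We apply symmetrization, contraction, McDiarmid's inequality and a union bound over $t$. With probability at least $1-\delta$, the empirical and population mean squared residuals then differ by at most $\xi$, simultaneously for all $t$, $M$ and $V$. In particular, this holds for the data-dependent choice $V=\widehat V_{t+1}$.

For this $V$, the population loss of $M$ exceeds that of $Y_t$ by $\langle\rho_t,(M-Y_t)\circ(M-Y_t)\rangle\ge0$. Hence $Y_t$ satisfies (6), and every $M\in\mathcal K(L_t)$ satisfying (6) has excess population loss at most $4\xi$. So (8) holds with $\zeta^2=4\Gamma\xi$, and the result follows from Appendix A.1. ∎

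### A.5 Proof of Corollary 1

Viewed as a matrix, each policy is within $3/\sqrt m$ of $\mathbf 1\mathbf 1^\top/S$ in operator norm. Take $g_t=\operatorname{diag}(\mu_t)\pi_t^\beta$ and $h_t=\mu_t\mathbf 1^\top/S$. Since $\mu_t\le2/S$, both are within $12/(S\sqrt m)$ of $q_t=\operatorname{diag}(\mu_t)\pi_t^\theta$. Moreover, $\operatorname{supp}g_t\subseteq\Omega_t$ and $h_t\ge1/(2S^2)$. Theorem 1 applies with $\lambda=12/\sqrt m$ and $\alpha=1/2$. ∎

### A.6 Proof of Lemma 1

Write $\operatorname{avg}Z$ for the mean entry of $Z$. By Definition 1 and the duality of the operator and nuclear norms,

$$|\langle q-g,Z\rangle|\le\lambda|Z|_*\quad\text{for all }Z,\tag{17}$$

$$\alpha\operatorname{avg}Z\le\langle h,Z\rangle\le\langle q,Z\rangle+\lambda|Z|_*\quad\text{for entrywise nonnegative }Z.\tag{18}$$

We also need two known facts, whose short proofs we include. The first is the dual form of [10, Lemma 1]:

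$$|E\circ E|_*\le\|E\|_{\max}\,|E|_*.\tag{19}$$

To prove it, write $E=\|E\|_{\max}X_1X_2^\top$, where the rows of $X_1$ and $X_2$ have length at most one. For unit vectors $u,v$,

$$\|E\circ uv^\top\|_*\le\|E\|_{\max}\|\operatorname{diag}(u)X_1\|_F\|\operatorname{diag}(v)X_2\|_F\le\|E\|_{\max}.$$

Summing over a singular value decomposition of $E$ gives (19).

The second fact follows the argument of [18]. If $\operatorname{rank}X\le2d$ and $|X+\Delta|_*\le|X|_*+\tau$, then

$$|\Delta|_*\le4\sqrt d\,|\Delta|_F+\tau.\tag{20}$$

To prove it, let $\Delta_2$ be the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $X$. Let $\Delta_1=\Delta-\Delta_2$. Then $|X+\Delta|_*\ge|X|_*+|\Delta_2|_*-|\Delta_1|_*$, so $|\Delta|_*\le2|\Delta_1|_*+\tau$. Since $\operatorname{rank}\Delta_1\le4d$ and $|\Delta_1|_F\le|\Delta|_F$, (20) follows.

**Part (a).** Since $\epsilon\le H$, we may assume $\zeta\le H$ throughout. Let $e=\operatorname{Val}(E)$, and write $|e|_F=|e\mathbf 1^\top|_F=|e\mathbf 1^\top|_*$. Put

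$$W=\lambda|\operatorname{Adv}(E)|_*+\lambda|e|_F+\zeta.$$

Let $D$ be a diagonal sign matrix with $De=|e|$. By (17) and the Cauchy–Schwarz inequality,

$$\epsilon=\langle q,DE\rangle\le\lambda|E|_*+\zeta\le W.\tag{21}$$

Part (a) follows because $|E|_*\le\|E\|_{\max}\le2\sqrt d\,H$.

**Part (b).** Assume $\alpha>0$, as otherwise there is nothing more to prove. Apply (18) to $Z=|e|\mathbf 1^\top$, and use $|e|\le H$ entrywise. This gives $\alpha|e|_F^2\le H(\epsilon+\lambda|e|_F)\le2HW$, so

$$\lambda|e|_F\le\sqrt{2\kappa W}\le\kappa+W/2.\tag{22}$$

By the definition of $W$,

$$W\le2\lambda|\operatorname{Adv}(E)|_*+2\kappa+2\zeta.\tag{23}$$

The matrix $\operatorname{Adv}(Y)$ has rank at most $d+1\le2d$. Hence

$$|\operatorname{Adv}(E)|_*\le2|\operatorname{Adv}(Y)|_*+\tau\le2\sqrt{2d}\,|\operatorname{Adv}(Y)|_F+\tau.$$

Together with (21) and (23), this proves (b).

**Part (c).** Apply (18) and (17) to $E\circ E$, and then use (19) and (21):

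$$\alpha|E|_F^2\le\zeta^2+2\lambda|E\circ E|_*\le H\zeta+4\sqrt d\,H\lambda|E|_*\le4\sqrt d\,HW.$$

Combined with (22), this gives

$$\lambda|\operatorname{Adv}(E)|_F\le\lambda|E|_F+\lambda|e|_F\le4\big(\sqrt d\,\kappa W\big)^{1/2}.$$

Now apply (20) with $X=\operatorname{Adv}(Y)$ and $\Delta=\operatorname{Adv}(E)$, and substitute into (23):

$$W\le32\big(d^{3/2}\kappa W\big)^{1/2}+2\lambda\tau+2\kappa+2\zeta.$$

Therefore $\epsilon\le W\lesssim d^{3/2}\kappa+\lambda\tau+\zeta$. ∎

### A.7 Proof of Lemma 2

Let $Z(s,a)=\sum_{s'}P(s'|s,a)\,(f(s')-\bar f(s))^2$. With squares taken entrywise,

$$Z=P(f^2)-2\operatorname{diag}(\bar f)\,Pf+\bar f^{\,2}\,\mathbf 1^\top.$$

So $\operatorname{rank}Z\le2d'+1\le2d$. Also $0\le Z\le4H^2$ and $\langle q,Z\rangle=\sigma^2(f)$.

Put $x=(\operatorname{avg}Z)^{1/2}$. Then $|Z|_*\le\sqrt{2d}\,|Z|_F\le3\sqrt d\,Hx$. By (18),

$$\alpha x^2\le\sigma^2(f)+3\sqrt d\,H\lambda x,\qquad\text{so}\qquad x\le\frac{\sigma(f)}{\sqrt\alpha}+\frac{3\sqrt d\,H\lambda}{\alpha}.$$

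Jensen's inequality gives $\operatorname{Adv}(Pf)(s,a)^2\le Z(s,a)$, and hence $|\operatorname{Adv}(Pf)|_F\le x$. Multiplying by $\sqrt d\,\lambda$ completes the proof. ∎

### A.8 Proof of Theorem 5

**Upper bound.** Let $Q$ and $V$ be the true value functions of the target. The matrix $Q$ is feasible in (7). Put $\widehat V=\operatorname{Val}(\widehat Q)$ and $Y=r+\gamma P\widehat V$. Then $Y\in\mathcal K(H)$ has rank at most $d$, and $E=\widehat Q-Y$ vanishes on $\Omega$. Let $e=\operatorname{Val}(E)$ and $\epsilon=\mathbb E_\mu|e|$, where $\mu$ is the state marginal of $q$.

Let $\mu'$ be the law of the next state when $(s,a)\sim q$. We have

$$\mu=(1-\gamma)\mu_1+\gamma\mu',\qquad \widehat V-V=e+\gamma\operatorname{Val}\big(P(\widehat V-V)\big).$$

These two identities give $\widehat J-J=H\,\mathbb E_\mu e$. Thus $|\widehat J-J|\le H\min\{1,\epsilon\}$.

Suppose $f\in[-H,H]^S$ satisfies $f=y+\gamma\operatorname{Val}(Pf)$ for some vector $y$. Since $\gamma^2\mu'\le\mu$,

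$$\sigma^2(\gamma f)=\gamma^2\,\mathbb E_{\mu'}f^2-\mathbb E_\mu(f-y)^2\le\mathbb E_\mu\big[f^2-(f-y)^2\big]\le2H\,\mathbb E_\mu|y|.$$

In particular, $\sigma^2(\gamma V)\le2H$ and $\sigma^2(\gamma(\widehat V-V))\le2H\epsilon$. Using $\lambda^2\le\kappa$, Lemma 2 now yields

$$\sqrt d\,\lambda\,|\operatorname{Adv}(Q)|_F\lesssim\sqrt{d\kappa}+d\kappa,\qquad \sqrt d\,\lambda\,|\operatorname{Adv}(Y-Q)|_F\lesssim\sqrt{d\kappa\epsilon}+d\kappa.\tag{24}$$

By the optimality of $\widehat Q$,

$$|\operatorname{Adv}(\widehat Q)|_*\le|\operatorname{Adv}(Q)|_*\le|\operatorname{Adv}(Y)|_*+\tau,\qquad\text{where }\tau=\sqrt{2d}\,|\operatorname{Adv}(Y-Q)|_F.$$

Apply Lemma 1 with this $\tau$ and $\zeta=0$, and substitute (24). Its three parts give

$$\epsilon\le2H\sqrt d\,\lambda,\qquad \epsilon\lesssim\sqrt{d\kappa}+d\kappa+\sqrt{d\kappa\epsilon},\qquad \epsilon\lesssim d^{3/2}\kappa+\sqrt{d\kappa\epsilon}.$$

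Therefore $\min\{1,\epsilon\}\lesssim\min\{1,\ H\sqrt d\,\lambda,\ \sqrt{d\kappa},\ d^{3/2}\kappa\}$, and the right side equals $\mathcal R(H,d,\lambda,\alpha)/H$.

**Lower bound.** The MDPs and policies of Appendix A.2 are stationary, and the choice of $p$ and $b$ does not require $H$ to be an integer. Averaging $g_t$ and $q_t$ with weights $(1-\gamma)\gamma^{t-1}$ preserves claims 1 and 2. Since $p\le1/H$,

$$J^+-J^-=\frac b2\sum_{t\ge1}\gamma^{t-1}\big(1-(1-p)^t\big)=\frac b2\cdot\frac{pH}{1-\gamma+\gamma p}\ge\frac14\,bpH^2.$$

This replaces (14), and Step 4 applies without change. ∎
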